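# Beyond the Exponential Bellman Equation: Exact Regret Exponents for Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential Bellman equation removes a factor $e^{|\beta|H^2}$ from regret bounds for reinforcement learning (RL) with entropic risk, provided that one risk parameter $\beta$ is used everywhere. We determine what happens without this proviso. We consider the Bellman equations obtained by applying smooth increasing utilities to the temporal-difference error, where the utility may depend on the step, state and action. Until the number of episodes $K$ is exponential in the horizon $H$, the minimax regret has exponent $1-1/\max\{2,p\}$ in $K$, where $p$ is an analytic quantity that we call the *loop exponent*. It equals one only for the exponential Bellman equation, and we compute it for every interval of risk parameters. The $\sqrt K$ rate survives if the parameter varies within a factor of two. If the parameter can take both values $\pm\beta$, then $p=e^{|\beta|H/2}$. For very large $K$, we show that a factor $e^{\Theta(|\beta|H^2)}$ is unavoidable beyond the factor-two threshold, and we find the constant in its exponent.

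## 1 Introduction

A standard model of risk-sensitive RL replaces the expectation in the Bellman equation by the entropic risk measure:
$$
Q_h(s,a)=r_h(s,a)+\frac1\beta\log \mathbb E_{s'}\big[e^{\beta V_{h+1}(s')}\big].
$$
The first regret bounds for this model contained a factor $e^{|\beta|H^2}$ [2]. Fei, Yang, Chen and Wang [1] asked whether this factor is intrinsic. They removed it by exponentiating the Bellman equation, which makes the equation linear.

Their argument needs the same exponential utility at every decision. It does not cover an agent who is more cautious in some states than in others, or one who seeks risk in losses and avoids it in gains. General results for recursive risk measures take the informal form [5, 6]
$$
\mathrm{Regret}(K)\lesssim e^{O(|\beta|H^2)}\sqrt{\mathrm{poly}(H,S,A)\cdot K},
$$
and the lower bounds that accompany them do not match this factor. Outside the exponential Bellman equation, the question of [1] has therefore remained open.

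We answer it for all Bellman equations of the form
$$
\mathbb E_{s'}\,u_{h,s,a}\Big(\frac{r_h(s,a)+V_{h+1}(s')-Q_h(s,a)}{H}\Big)=0,
$$
where the utilities come from a family $\mathcal U$ on which $u''/u'$ is bounded. These equations underlie the risk-sensitive Q-learning model of [8]. Our contributions are the following.

1. We define the loop exponent $p(\mathcal U)$ and prove that it determines the minimax regret. With $\bar p=\max\{2,p(\mathcal U)\}$, the regret is
$$HK\,(HSA/K)^{1/\bar p}\qquad\text{for } HSA\le K\le e^{cH}.$$
The upper bound holds up to logarithms, and the lower bound holds up to an arbitrarily small loss in the exponent. In particular, $\sqrt K$ is not the general rate for tabular risk-sensitive RL in this range.
2. We compute the loop exponent for every interval of risk parameters. For parameters $\pm\beta$ it is $e^{|\beta|H/2}$, so the exponential price of risk sensitivity moves from the coefficient of the regret into its exponent. We also show that $p(\mathcal U)=1$ characterizes the exponential Bellman equation.
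3. For entropic risk with a varying parameter, we determine the minimax regret for all $K\ge SA$, up to lower-order factors. For large $K$, parameters in $[\beta_0,\beta_1]$ with $0\le2\beta_0<\beta_1$ force the factor $e^{(\beta_1-2\beta_0)H^2/8}$ on every algorithm.

## 2 Related works

For a constant entropic parameter, the bounds of [1] were refined in [3], where the worst-case regret still scales with $e^{|\beta|H}$. Essakine and Vernade [4] obtain the tight sample complexity of best-policy identification and relate it to a tilted trajectory law.

For recursive risk measures, Liang and Luo [5] prove a $\sqrt K$ bound whose coefficient is a product of one-step Lipschitz constants. Xu, Gao and He [6] obtain the square root of that product for optimized certainty equivalents, using a change of measure. Iterated CVaR is known to have an exponential dependence on $H$ [7]. The one-step risk measures that we study are utility-based shortfalls [10]. They were used for RL in [8], following the piecewise linear model of [9]. CVaR and utilities with a kink are outside our class.

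In continuous time, the tilted law associated with a bounded solution of a quadratic backward stochastic differential equation satisfies a reverse Hölder inequality for some exponent [11, 12]. A related power-law coverage bound for KL-regularized RL appears in [13]. Our results identify the critical exponent for shortfall recursions and show that it governs regret.

We use several existing techniques:

- KL indices [14, 15], together with the universal-portfolio bound [22] and the reverse information projection [23];
- the profile argument of Zhang, Chen, Lee and Du [16];
- Hellinger moduli of continuity [17] and the Hellinger chain inequality [18, 19];
- Burkholder's method for sharp martingale inequalities [20];
- the waiting-state construction of [21].

We prove the versions that we need.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The symbol $\lesssim$ hides universal constants. The squared Hellinger distance is $D^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. The conjugate of an exponent $p$ is $q=p/(p-1)$. We set $\phi_c(t)=(e^{ct}-1)/c$ and $\phi_0(t)=t$.

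## 3 Problem background

### 3.1 Episodic and finite-horizon MDP

We use the interaction model of [1]. There are $S$ states, $A$ actions and $H$ steps. The kernels $P_h(\cdot\mid s,a)$ and the deterministic rewards $r_h(s,a)\in[0,1]$ are unknown. In each of $K\ge2$ episodes, the agent selects a deterministic Markov policy $\pi^k$ and runs it from a fixed state $s_1$.

### 3.2 Risk-sensitive RL

A *utility* is a function $u\in C^1[-1,1]$ with $u(0)=0$, $u'(0)=1$, $u'>0$ and $\log u'$ Lipschitz. Its *curvature* $u''/u'$ is defined almost everywhere. Throughout, $\mathcal U$ is a nonempty family of utilities with curvature in $[\lambda_0,\lambda_1]$, and
$$\Lambda=\max\{|\lambda_0|,|\lambda_1|\}.$$
The letter $B$ denotes a quantity of the form $Ce^{C\Lambda}$ with $C$ universal. Its value may change from line to line.

Let $X$ be a $[0,1]$-valued variable under a distribution $\mu$. Its *shortfall* $\rho_u(\mu,X)$ is the unique $x\in[0,1]$ with $\mathbb E_\mu u(X-x)=0$. The shortfall is monotone in $X$ and commutes with adding constants.

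**Bellman equations.** Each triple $(h,s,a)$ has a utility $u_{h,s,a}\in\mathcal U$, known to the agent. We set $V^\pi_{H+1}=0$, $V_h^\pi(s)=Q_h^\pi(s,\pi_h(s))$ and
$$
Q_h^\pi(s,a)=r_h(s,a)+H\rho_{u_{h,s,a}}\big(P_h(\cdot\mid s,a),\,V^\pi_{h+1}/H\big). \tag{1}
$$
By monotonicity, maximizing over actions in this recursion gives the optimal values $V_h^*$.

The utility $\phi_{\beta H}$ has curvature $\beta H$ and gives the entropic backup with parameter $\beta$. Thus [1] treats $\mathcal U=\{\phi_{\beta H}\}$, and $\Lambda$ plays the role of $|\beta|H$.

We measure performance by
$$\mathrm{Regret}(K)=\sum_{k\in[K]}(V_1^*-V_1^{\pi^k})(s_1).$$
The *minimax regret* $\mathfrak R$ is the infimum over algorithms of the largest expected regret, over all MDPs and all assignments of utilities from $\mathcal U$.

## 4 Analysis of risk-sensitive RL

### 4.1 Mechanism of existing analysis

It is convenient to unfold a policy into a tree. For us, a *tree* is finite and rooted, with all leaves at the same depth $n$. Shorter branches are padded by nodes with one child. Each internal node has a distribution on its children and a utility from $\mathcal U$. Each leaf has a payoff in $[0,1]$. The value of a leaf is its payoff, and the value of an internal node is the shortfall of its children's values.

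Let $\mathbb P$ be the law of a random path, $X_0,\dots,X_n$ the values along it, and $\Delta_i=X_{i+1}-X_i$. Write $u_i$ for the utility at depth $i$, and $\mathbb E_i$ for expectation given the node at that depth. Then $\mathbb E_iu_i(\Delta_i)=0$. Define
$$
\ell_i=\frac{u_i'(\Delta_i)}{\mathbb E_iu_i'(\Delta_i)},\qquad L_i=\prod_{j<i}\ell_j,\qquad L^*=\max_iL_i,\qquad d\mathbb Q=L_n\,d\mathbb P. \tag{2}
$$
By implicit differentiation, the derivative of $X_0$ in the value of a node is the $\mathbb Q$-probability of that node. So $\mathbb Q$ measures how much a node matters, while $\mathbb P$ measures how often it is seen.

Bounding each $\ell_i$ separately gives $L_H\le e^{O(\Lambda H)}$, which is the factor $e^{O(|\beta|H^2)}$. If $\mathcal U=\{\phi_\lambda\}$, the product telescopes:
$$L_n=e^{\lambda(X_n-X_0)}. \tag{3}$$
In our notation, this is the cancellation that the exponential Bellman equation provides.

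### 4.2 Refined approach via the loop exponent

By (3), a path that returns to its initial value has $L_n=1$. We measure how far this property fails for other families.

**Definition.** A *loop* consists of a tree with payoffs in $(0,1)$ and a set $\mathcal E$ of leaves with payoff $X_0$, such that $0<\mathbb P(\mathcal E)<1$. The *loop exponent* is
$$
p(\mathcal U)=\sup_{\text{loops}}\ \frac{\log\mathbb P(\mathcal E)}{\log\mathbb Q(\mathcal E)}.
$$

Constant payoffs show that $p(\mathcal U)\ge1$. The definition does not involve $S$, $A$, $H$ or $K$.

Loops matter because they can be repeated. Repeating a loop of ratio $p$ produces an event of probability about $HSA/K$ and importance about $(HSA/K)^{1/p}$. A bandit with about $HSA$ arms placed behind this event cannot be learned in $K$ episodes.

The main analytic step is the converse. We close an arbitrary tree into a loop and deduce that $\mathbb P(L^*>T)\le BT^{-q}$ for $p\ge\max\{2,p(\mathcal U)\}$, at every depth. This makes the root value Hölder continuous in Hellinger distance, with constants that do not depend on the horizon.

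## 5 Algorithm

The algorithm is optimistic value iteration with a KL index. For each triple $(h,s,a)$, it divides the observed next states into consecutive batches of sizes $1,2,4,\dots$. It also uses a fictitious next state $\top$ with the largest possible value. Given $\delta\in(0,1]$, let $\iota=\log(6HSAK/\delta)$.

**Algorithm 1.** In each episode, do the following.

1. Set $V_{H+1}=0$. For $h=H,\dots,1$, set $V_{h+1}(\top)=H-h$ and compute $Q_h$ and $V_h$:
   - If $(h,s,a)$ has not been visited, set $Q_h(s,a)=H-h+1$.
   - Otherwise, let $\widehat P$ be the empirical law of its last complete batch, of size $n$. With $\mu$ ranging over distributions on the states and $\top$, set
$$Q_h(s,a)=r_h(s,a)+H\max\big\{\rho_{u_{h,s,a}}(\mu,V_{h+1}/H):\ \mathrm{KL}(\widehat P\,\|\,\mu)\le\iota/n\big\}.$$
   - Set $V_h(s)=\max_aQ_h(s,a)$.
2. Run a policy that is greedy for $Q$, and record the rewards and transitions.

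The algorithm does not use $p(\mathcal U)$. The index can be computed by bisection, since $\rho_u(\mu,X)\ge x$ is a linear constraint on $\mu$.

## 6 Main results

**Theorem 1.** Let $p\ge\max\{2,p(\mathcal U)\}$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$
\mathrm{Regret}(K)\le Bp^2\iota^2\cdot HK\Big(\frac{HSA}{K}\Big)^{1/p}.
$$
If $\lambda_0,\lambda_1$ are nonzero and their ratio lies in $[1/2,2]$, then on the same event
$$
\mathrm{Regret}(K)\lesssim\frac{e^{\Lambda/2}-1}{\Lambda}\,\iota\sqrt{H^3SAK}.
$$

**Theorem 2.** Let $p=2$ or $2<p<p(\mathcal U)$. There is a constant $C=C(\mathcal U,p)$ such that, for $S\ge C$, $A\ge2$ and $HSA\le K\le e^{H/C}$,
$$
\mathfrak R\ge\frac1C\,HK\Big(\frac{HSA}{K}\Big)^{1/p}.
$$

These two theorems identify the regret exponent of every fixed family $\mathcal U$. Fixing $\mathcal U$ corresponds to fixing $\beta H$, which keeps the price of risk sensitivity in [1] constant. In the setting of [1], the second bound of Theorem 1 also replaces $e^{|\beta|H}$ by $e^{|\beta|H/2}$, in agreement with the sample complexity in [4].

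We next evaluate the loop exponent.

**Theorem 3.** Define
$$
p_*(\lambda_0,\lambda_1)=1+\frac{\lambda_1-\lambda_0}{\min_{0<x<1}g(x)},\qquad g(x)=\frac1{\phi_{\lambda_1}(x)}+\frac1{\phi_{-\lambda_0}(1-x)}.
$$

(a) We have $p(\mathcal U)\le p_*(\lambda_0,\lambda_1)$.

(b) Equality holds if $\mathcal U$ contains $\phi_{\lambda_0}$ and $\phi_{\lambda_1}$. It also holds if $\mathcal U$ contains the single utility that equals $\phi_{\lambda_1}$ on $[-1,0]$ and $\phi_{\lambda_0}$ on $[0,1]$.

(c) We have $p(\mathcal U)=1$ if and only if $\mathcal U=\{\phi_\lambda\}$ for some $\lambda\in\mathbb R$.

For entropic risk with a parameter that depends on the step or state, the formula gives the following values.

| Risk parameters in use | Loop exponent |
|---|---|
| one value $\beta$ | $1$ |
| $\beta$ and $\kappa\beta$, with $\kappa>1$ | at most $\kappa$, and tends to $\kappa$ as $\lvert\beta\rvert H\to\infty$ |
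| $0$ and $\beta$ | $(1+o(1))\lvert\beta\rvert H$ as $\lvert\beta\rvert H\to\infty$ |
| $-\beta$ and $\beta$ | $e^{\lvert\beta\rvert H/2}$ |

The second row shows that the factor two in Theorem 1 cannot be increased. In the last row, a $\sqrt K$ bound with a coefficient polynomial in $H,S,A$ and $\log K$ exists exactly when $|\beta|H\le2\log2$.

The phenomenon does not require preferences that change. By Theorem 3(b), one fixed S-shaped utility, convex in losses and concave in gains, also has exponent $e^{\Lambda/2}$.

Finally, we fix the entropic parameters themselves and allow $K$ to be arbitrarily large.

**Theorem 4.** Fix $\beta_0<\beta_1$ and let $\mathcal U=\{\phi_{\beta H}:\beta\in[\beta_0,\beta_1]\}$. Put
$$\sigma=\beta_1^++(-\beta_0)^+,\qquad\tau=\beta_0^++(-\beta_1)^+,$$
and suppose that $\sigma>2\tau$. There is a constant $C=C(\beta_0,\beta_1)$ such that, for all $S,H\ge8$, $A\ge2$ and $K\ge SA$,
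$$
H^{-CH}F\le\mathfrak R\le e^{CH}F\log^2K,\qquad F=\min\Big\{K\Big(\frac{SA}K\Big)^{\tau/\sigma},\ e^{(\sigma-2\tau)H^2/8}\sqrt{SAK}\Big\}.
$$

The condition $\sigma>2\tau$ fails exactly when the parameters have the same sign and lie within a factor of two. In that case Theorem 1 gives a coefficient $e^{O(H)}$ for $\sqrt K$. In every other case, the best coefficient is $e^{(\sigma-2\tau+o(1))H^2/8}$. If the interval contains zero, the regret remains linear, up to the stated factors, until $K/(SA)$ reaches $e^{\sigma H^2/4}$.

Theorems 1–4 are proved in Appendices A–D. We do not claim that the prefactor $B$ in Theorem 1 is sharp.

## References

[1] Y. Fei, Z. Yang, Y. Chen and Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. NeurIPS, 2021.

[2] Y. Fei, Z. Yang, Y. Chen, Z. Wang and Q. Xie. Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. NeurIPS, 2020.

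[3] X. Hu and H.-F. Leung. A tighter problem-dependent regret bound for risk-sensitive reinforcement learning. AISTATS, 2023.

[4] A. Essakine and C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.

[5] H. Liang and Z.-Q. Luo. Regret bounds for risk-sensitive reinforcement learning with Lipschitz dynamic risk measures. arXiv:2306.02399.

[6] W. Xu, X. Gao and X. He. Regret bounds for Markov decision processes with recursive optimized certainty equivalents. arXiv:2301.12601.

[7] Y. Du, S. Wang and L. Huang. Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path. ICLR, 2023.

[8] Y. Shen, M. Tobia, T. Sommer and K. Obermayer. Risk-sensitive reinforcement learning. Neural Computation, 2014.

[9] O. Mihatsch and R. Neuneier. Risk-sensitive reinforcement learning. Machine Learning, 2002.

[10] H. Föllmer and A. Schied. Convex measures of risk and trading constraints. Finance and Stochastics, 2002.

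[11] N. Kazamaki. *Continuous Exponential Martingales and BMO*. Springer, 1994.

[12] P. Barrieu and N. El Karoui. Pricing, hedging and optimally designing derivatives via minimization of risk measures. arXiv:0708.0948.

[13] A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.

[14] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.

[15] S. Filippi, O. Cappé and A. Garivier. Optimism in reinforcement learning and Kullback–Leibler divergence. Allerton, 2010.

[16] Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.

[17] D. Donoho and R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.

[18] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.

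[19] D. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS, 2024.

[20] A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

[21] O. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.

[22] T. Cover and E. Ordentlich. Universal portfolios with side information. IEEE Transactions on Information Theory, 1996.

[23] J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

# Appendices

## A Proof of Theorem 1

For a tree, define
$$
\Psi=\sum_{i<n}L_i\psi_i,\qquad \psi_i=\frac{u_i(\Delta_i)}{\mathbb E_iu_i'(\Delta_i)}.
$$
The terms of $\Psi$ are martingale differences. An *episode tree* is a tree of depth $H$ in which the payoffs below each node of depth $i$ lie in an interval of length $(H-i)/H$. Let $I_q$ be the supremum of $\|\Psi\|_q$ over episode trees.

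We use two simple observations.

- *Continuity.* Moments of $L^*$, $L_n$ and $\Psi$ are continuous in the payoffs. Moment bounds for payoffs in $(0,1)$ therefore extend to $[0,1]$.
- *Reflection.* Replacing $X$ by $1-X$ and $u(t)$ by $-u(-t)$ reverses the sign of the curvature and preserves $\mathbb P$, $L$ and $|\Psi|$.

Let $M=HSA$ and $J=\lfloor\log_2K\rfloor$. At most $J$ batches of any triple are used for planning. We may regard all batches as sampled independently in advance.

**Optimism.** Apply Lemma 1(a) to each batch with $X=V^*_{h+1}/H$, extended by $X(\top)=(H-h)/H$. The total failure probability is at most $2MKe^{-\iota}=\delta/3$. Outside this event, monotonicity and backward induction give $V_h^k\ge V_h^*$ in every episode $k$.

**Optimistic kernels.** For a triple $z$ visited before episode $k$, let $\widetilde P^k_z$ attain the minimum that defines $\xi$ in Lemma 1, for the current batch and $X=V_{h+1}^k/H$. For an unvisited triple, let $\widetilde P_z^k$ be the point mass at $\top$. Let $Y_k\in[0,2H]$ be the sum of $D^2(P_z,\widetilde P_z^k)$ over the triples visited in episode $k$.

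Following [16], call the vector of numbers of complete batches a *profile*. The profiles of a run lie on a path from $(0,\dots,0)$ to $(J,\dots,J)$ that raises one coordinate by one at each move. There are at most $M^{MJ}$ such paths, each with $MJ+1$ profiles. For a fixed profile, the function $V_{h+1}$ computed by the algorithm depends only on batches at steps after $h$.

Fix a path. Let $\xi_{z,j}$ be the largest value of $\xi$ for batch $j$ of triple $z$, over the profiles on the path. Given the batches at later steps, the variables $\xi_{z,j}$ at step $h$ are independent. By Lemma 1(b), each satisfies
$$\mathbb Ee^{\xi_{z,j}/4}\le2(MJ+1)e^{\iota/4}.$$
Integrate out the steps $1,\dots,H$ in this order, apply Markov's inequality, and take a union bound over paths. With probability at least $1-\delta/3$, every path satisfies
$$
\sum_{z,j}\xi_{z,j}\le MJ\big[\iota+4\log(2M(MJ+1))\big]+4\log(3/\delta)\lesssim M\iota^2 .
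$$

A batch of size $n$ is in use during at most $2n$ visits, and each triple is visited at most once without data. Hence
$$\sum_kY_k\le2M+2\sum_{z,j}\xi_{z,j}\lesssim M\iota^2.$$
Let $\bar Y_k$ be the mean of $Y_k$ given the earlier episodes. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le k}(\bar Y_j/2-Y_j)/(2H)\big)$ is a supermartingale. Outside a further event of probability $\delta/3$, we get
$$\sum_k\bar Y_k\le2\sum_kY_k+4H\log(3/\delta)\lesssim M\iota^2. \tag{4}$$

**Regret.** Consider the tree of state histories under $\pi^k$, with payoff equal to the total reward divided by $H$. Give each node at step $h$ an extra child $\top$ with payoff
$$\frac1H\Big(\sum_{i<h}r_i+\bar r_h+H-h\Big),$$
where $\bar r_h=r_h$ if the triple has been visited and $\bar r_h=1$ otherwise. This is an episode tree.

Under the true kernels, its root value is $V_1^{\pi^k}(s_1)/H$. Under $\widetilde P^k$, backward induction shows that its root value is at least $V_1^k(s_1)/H$. By Lemma 2, the two path laws have squared Hellinger distance at most $8\bar Y_k$. Lemma 3, Jensen's inequality and (4) now give
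$$
\mathrm{Regret}(K)\lesssim p\,I_q\,HK\Big(\frac{M\iota^2}K\Big)^{1/p}\qquad\text{simultaneously for all }p\ge2. \tag{5}
$$

For the first claim, apply (5) with the exponent $p'$ defined by $1/p'=(1-1/\iota)/p$. Since $\iota\ge2$, we have $p<p'\le2p$. Lemmas 5 and 6 give $I_{q'}\le Bp\iota$. Moreover, $(M/K)^{1/p'}\le e(M/K)^{1/p}$. This proves the first claim.

For the second claim, reflection lets us bound $I_2$ assuming that $0<\lambda_0\le\lambda_1\le2\lambda_0$. Lemma 8 with $q=2$ and $w\equiv\lambda_1$ gives $\mathbb EL_n^2\le e^\Lambda$. The curvature bound implies
$$|u'(t)-u'(t')|\ge\lambda_0|u(t)-u(t')|,$$
so $\mathrm{Var}_i(\ell_i)\ge\lambda_0^2\,\mathbb E_i\psi_i^2$. Therefore
$$\mathbb E\Psi^2\le\lambda_0^{-2}(\mathbb EL_n^2-1)\le4(e^\Lambda-1)/\Lambda^2.$$
We use this bound when $\Lambda\ge1$. When $\Lambda<1$, Lemma 5 and Doob's inequality give $I_2\lesssim1$. In both cases $I_2\lesssim(e^{\Lambda/2}-1)/\Lambda$, and (5) with $p=2$ completes the proof. ∎

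### A.1 Auxiliary lemmas

**Lemma 1.** Fix a utility $u$, a distribution $P$ on the states, and a $[0,1]$-valued function $X$ on the states and $\top$ that is maximal at $\top$. Let $\widehat P$ be the empirical law of independent samples $s_1,\dots,s_n$ from $P$. Define
$$
U=\max\{\rho_u(\mu,X):\mathrm{KL}(\widehat P\|\mu)\le\iota/n\},\qquad
\xi=n\min\{D^2(P,\mu):\rho_u(\mu,X)\ge U\}.
$$

(a) We have $\Pr(U<\rho_u(P,X))\le(n+1)e^{-\iota}$.

(b) For $t\ge0$, we have $\Pr(\xi>\iota+2t)\le e^{-t}$.

*Proof.* (a) Let $x=\rho_u(P,X)$. If $x=X(\top)$, then $X=x$ almost surely under $P$, and the claim is immediate. Otherwise put
$$Y=1-\frac{u(X-x)}{u(X(\top)-x)}.$$
Then $Y\ge0$, $Y(\top)=0$ and $\mathbb E_PY=1$. Moreover, $\rho_u(\mu,X)\ge x$ if and only if $\mathbb E_\mu Y\le1$.

For $\theta\in[0,1]$, let $W(\theta)=\prod_i(1-\theta+\theta Y(s_i))$. This is a nonnegative combination of the functions $\theta^j(1-\theta)^{n-j}$, each of which is at most $n+1$ times its integral. Since $\mathbb E\int_0^1W=1$, we have $\max W\le e^\iota$ except with probability $(n+1)e^{-\iota}$.

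Let $\theta$ maximize $W$. On the support of $\widehat P$, set $\mu=\widehat P/(1-\theta+\theta Y)$. The derivative of $n^{-1}\log W$ at $\theta$ is $v=\sum\mu(Y-1)$, and optimality gives $\theta v\ge0\ge(1-\theta)v$. Thus
$$\sum\mu=1-\theta v\le1,\qquad\sum\mu Y=1+(1-\theta)v\le1.$$
Put the remaining mass on $\top$. Then $\rho_u(\mu,X)\ge x$ and $\mathrm{KL}(\widehat P\|\mu)=n^{-1}\log W(\theta)\le\iota/n$.

(b) Let $x$ be the maximum of $\rho_u(\mu,X)$ subject to $D^2(P,\mu)\le(\iota+2t)/n$. The event in question is $\{U>x\}$. Let $\mathcal C$ be the closure of $\{\mu:\mathbb E_\mu u(X-x)>0\}$. If this set is empty, there is nothing to prove. Otherwise it is convex and contains a distribution of full support. All its members satisfy $D^2(P,\mu)\ge(\iota+2t)/n$.

Let $\mu^*$ minimize $\mathrm{KL}(P\|\cdot)$ on $\mathcal C$. First-order optimality gives $\sum_{P>0}\mu P/\mu^*\le1$ for all $\mu\in\mathcal C$. By Jensen's inequality, every such $\mu$ satisfies
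$$\mathrm{KL}(\widehat P\|\mu)\ge\mathbb E_{\widehat P}\log(P/\mu^*).$$
Hence $U>x$ implies $\prod_i\sqrt{\mu^*(s_i)/P(s_i)}\ge e^{-\iota/2}$. This product has mean $(1-D^2(P,\mu^*)/2)^n\le e^{-\iota/2-t}$, so Markov's inequality gives the claim. ∎

**Lemma 2** (cf. [18, 19]). Let two path laws on a tree have kernels $P_i$ and $\widetilde P_i$ at the node of depth $i$. Then
$$D^2(\mathbb P,\widetilde{\mathbb P})\le8\,\mathbb E_{\mathbb P}\sum_iD^2(P_i,\widetilde P_i).$$

*Proof.* At a node, let $y\in[0,1]$ be half the squared Hellinger distance between the two laws of the remaining path. Let $Y$ be the same quantity at a child, with mean $m$ and variance $v$ under the kernel $P$. Put $\epsilon=D^2(P,\widetilde P)/2$. Then
$$
y=\epsilon+\sum\sqrt{P\widetilde P}\,Y=\epsilon+(1-\epsilon)m+\sum\sqrt P\big(\sqrt{\widetilde P}-\sqrt P\big)(Y-m)\le m+\epsilon+\sqrt{2\epsilon v}.
$$
It follows that
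$$
y+y^2\le\mathbb E(Y+Y^2)-v+3\epsilon+3\sqrt{2\epsilon v}\le\mathbb E(Y+Y^2)+8\epsilon.
$$
Iterating from the root to the leaves proves the lemma. ∎

**Lemma 3.** Let two trees differ only in their kernels, and let $p\ge2$. Suppose that $\|\Psi\|_q\le I$ for every choice of kernels on this tree. Then the root values satisfy
$$|X_0-\widetilde X_0|\le2pI\,D(\mathbb P,\widetilde{\mathbb P})^{2/p}.$$

*Proof.* Delete the nodes that have probability zero under both laws. Let $x(t)$ be the root value under the path law $\mathbb P_t=(1-t)\mathbb P+t\widetilde{\mathbb P}$. This function is differentiable on $(0,1)$. It is continuous at the endpoints by backward induction, since children whose conditional probability tends to zero do not affect the limit.

Work under $\mathbb P_t$ and let $Z=(\widetilde{\mathbb P}-\mathbb P)/\mathbb P_t$. The logarithmic derivative of the transition probability at depth $i$ is $\mathbb E_{i+1}Z-\mathbb E_iZ$. Differentiating $\mathbb E_iu_i(\Delta_i)=0$ gives
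$$\dot X_i=\mathbb E_i[\psi_iZ]+\mathbb E_i[\ell_i\dot X_{i+1}].$$
Hence $x'(t)=\mathbb E[\Psi Z]$. With $\bar t=\min\{t,1-t\}$, we have
$$
\|Z\|_p^p\le\bar t^{\,1-p}\sum\frac{(\widetilde{\mathbb P}-\mathbb P)^2}{\widetilde{\mathbb P}+\mathbb P}\le2\,\bar t^{\,1-p}D^2(\mathbb P,\widetilde{\mathbb P}).
$$
Apply Hölder's inequality and integrate over $t$. ∎

**Lemma 4.** Let $d(x)=\min\{x,1-x\}$. In every tree, $\mathbb E_i\sum_{j\ge i}\Delta_j^2\le B\,d(X_i)$.

*Proof.* Put $b=\Lambda+1$. We have $u'(t)\le e^{\Lambda t}$ for $t\ge0$, and the reverse inequality for $t\le0$. Integration gives $\phi_b(t)-u(t)\ge e^{-b}t^2/2$ on $[-1,1]$. Since $\mathbb E_ju_j(\Delta_j)=0$,
$$
\mathbb E_j\big[e^{bX_{j+1}}-e^{bX_j}\big]=be^{bX_j}\,\mathbb E_j\phi_b(\Delta_j)\ge\tfrac12be^{-b}\,\mathbb E_j\Delta_j^2.
$$
Sum over $j\ge i$. The left side totals at most $e^b-e^{bX_i}\le be^b(1-X_i)$. This proves the bound with $1-X_i$, and reflection gives the bound with $X_i$. ∎

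**Lemma 5.** For $1<q\le2$, every tree satisfies $\|\Psi\|_q\le B\|L^*\|_q$.

*Proof.* Let $L_i^*=\max_{j\le i}L_j$ and $\omega_i=(L_i^*)^{1-q/2}$. Consider the martingale $N_k=\sum_{i<k}L_i\psi_i/\omega_i$. Since $|\psi_i|\le B|\Delta_i|$,
$$\mathbb EN_n^2\le B\,\mathbb E\sum_i(L_i^*)^q\Delta_i^2\le B\,\mathbb E(L^*)^q.$$
For the last step, write $(L_i^*)^q$ as a sum of nonnegative adapted increments, exchange the sums, and use Lemma 4.

The weights $\omega_i$ are nondecreasing, so summation by parts gives $|\Psi|\le2\omega_n\max_k|N_k|$. The inequalities of Hölder and Doob then yield
$$\|\Psi\|_q\le4\|L^*\|_q^{1-q/2}\|N_n\|_2\le B\|L^*\|_q. \qquad ∎$$

**Lemma 6.** Let $p'>p\ge\max\{2,p(\mathcal U)\}$. Every tree with payoffs in $(0,1)$ satisfies
$$\mathbb P(L^*>T)\le BT^{-q}\quad(T>0),\qquad\|L^*\|_{q'}\le\frac{B}{1/p-1/p'}.$$

*Proof.* For any $x,y\in(0,1)$, there is a step from value $x$ that reaches value $y$ with probability at least $d(x)/B$. If $y=x$, use one child. If $y>x$, give the other child the value $x/2$. If $y<x$, give it the value $(1+x)/2$. In every step, $e^{-2\Lambda}\le\ell\le e^{2\Lambda}$.

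Let $T\ge1$, and let $\nu$ be the first depth at which $L_i>T$. Form a new tree as follows:

1. Start at value $1/2$ and use such a step to reach the old root.
2. Follow the old tree until $\nu$.
3. Replace the subtree at $\nu$ by such a step back to value $1/2$.

The retained nodes keep their values. Let $\mathcal E$ be the event of completing all three stages, and write $\mathbb P',\mathbb Q'$ for the laws of the new tree. Then
$$
\mathbb P'(\mathcal E)\ge\frac{\mathbb E[d(X_\nu);\nu\le n]}B,\qquad\frac TB\,\mathbb P'(\mathcal E)\le\mathbb Q'(\mathcal E)\le\mathbb P'(\mathcal E)^{1/p}.
$$
The last inequality follows from the definition of $p(\mathcal U)$, and is trivial when $\mathbb P'(\mathcal E)\in\{0,1\}$. Since $q\le2$, we obtain
$$\mathbb E[d(X_\nu);\nu\le n]\le BT^{-q}. \tag{6}$$

It remains to remove the weight $d(X_\nu)$. We have $L_\nu\le e^{2\Lambda}T$. Thus $L^*>2e^{2\Lambda}T$ requires the martingale $L_i/L_\nu$ to exceed $2$ after $\nu$. Stop this martingale when it first does so. By Chebyshev's inequality and Lemma 4, the conditional probability of this event is at most
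$$4\,\mathbb E_\nu\sum_{j\ge\nu}\mathrm{Var}_j(\ell_j)\le B\,\mathbb E_\nu\sum_{j\ge\nu}\Delta_j^2\le B\,d(X_\nu).$$
Together with (6), this proves the tail bound after enlarging $B$. Integrating the tail and using $q-q'\ge1/p-1/p'$ gives the moment bound. ∎

## B Proof of Theorem 2

An *amplifier* is an MDP with at most $S/2$ states whose rewards, kernels and utilities do not depend on the action. It has an absorbing *gate* state that can first be occupied only at step $m+1$, where $H-m\ge8$. The gate pays a constant reward $r_0\le1-\zeta$, where $\zeta>0$. Let $P_g$ and $Q_g$ be the $\mathbb P$- and $\mathbb Q$-probabilities of reaching the gate in the associated tree. Lemma 7 turns an amplifier into a lower bound.

For $p=2$, take $m=0$ and let the initial state be the gate, with reward zero. Lemma 7 gives the claim.

Now let $2<p<p(\mathcal U)$. Fix $p'>p$ and a loop of depth $n_0$ with $\mathbb Q(\mathcal E)\ge\mathbb P(\mathcal E)^{1/p'}$. Choose $\zeta\in(0,1/2)$ so that its payoffs are at most $1-2\zeta$. Let $n\ge0$ be the largest integer with $\mathbb P(\mathcal E)^n\ge HSA/K$, and set $m=nn_0$. For large $C$, the hypotheses imply $m\le\zeta H$ and $H-m\ge8$.

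Run $n$ copies of the loop in succession, with zero reward at internal nodes. A leaf in $\mathcal E$ starts the next copy, or becomes the gate after the last copy. A leaf outside $\mathcal E$ with payoff $y$ is absorbing. It pays zero through step $m$, and $yH/(H-m)\le1-\zeta$ at each later step. The gate pays in the same way, with $y=X_0$.

The copies can share states, so the number of states depends only on the loop. By backward induction, every copy has the values of the original loop. Therefore
$$
P_g=\mathbb P(\mathcal E)^n\le\frac{HSA}{K\,\mathbb P(\mathcal E)},\qquad Q_g=\mathbb Q(\mathcal E)^n\ge\Big(\frac{HSA}K\Big)^{1/p'}.
$$
Lemma 7 gives
$$\mathfrak R\ge\frac{c\,HK\,(HSA/K)^{1/p'}}{1+\log(K/(HSA))},$$
where $c>0$ depends only on the loop and $\Lambda$. Since $p'>p$, the logarithm is absorbed when $p'$ is replaced by $p$. ∎

### B.1 Auxiliary lemma

**Lemma 7.** If $S\ge6$ and $A\ge2$, every amplifier gives
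$$
\mathfrak R\gtrsim HK\eta\,Q_g\min\Big\{1,\sqrt{\frac{SA(H-m)}{P_gK}}\Big\},\qquad\eta=\min\Big\{\frac{\zeta(H-m)}{2H},\ \frac1{(1+\Lambda)(m+1)}\Big\}.
$$

*Proof.* Let $S'=\lfloor S/2\rfloor-2$ and $H'=\lfloor(H-m)/4\rfloor$. Modify the gate so that it moves to one of $S'$ new *contexts*, uniformly at random.

During steps $m+2,\dots,m+1+H'$, action 1 stays in the context. Each other action pulls an arm and leads to an absorbing good or bad state. After this window the contexts are absorbing. Each context thus has $N=(A-1)H'\ge2$ arms, and a policy selects at most one of them.

All new states pay $r_0$ and use one fixed utility $u\in\mathcal U$. The good state pays an additional total of $H\eta$, spread evenly over the steps after the window. There are at least $(H-m)/2$ such steps, so the rewards remain in $[0,1]$.

In each context, choose a best arm independently and uniformly. It leads to the good state with probability $1/2+\epsilon$, and all other arms do so with probability $1/2$. We take
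$$\epsilon=\tfrac18\min\big\{1,\sqrt{S'N/(P_gK)}\big\}.$$

*Cost of a mistake.* Let $v_i\in[0,\eta]$ be the normalized value that the additional reward contributes at context $i$. It is zero if the policy pulls no arm. For an arm with success probability $\theta$, implicit differentiation gives
$$\frac{dv_i}{d\theta}=\frac{u(\eta-v_i)-u(-v_i)}{\theta u'(\eta-v_i)+(1-\theta)u'(-v_i)}\ge\eta e^{-\Lambda\eta}\ge\frac\eta e.$$
Missing the best arm therefore lowers $v_i$ by at least $\eta\epsilon/e$.

At $v=0$, we have $\partial X_0/\partial v_i=Q_g/S'$. For $v\in[0,\eta]^{S'}$, every earlier node value increases by an amount in $[0,\eta]$. Each of the $m+1$ tilt factors then changes by a factor of at most $e^{2\Lambda\eta}$. Hence $\partial X_0/\partial v_i\ge e^{-2}Q_g/S'$ on the whole cube. The regret of a policy is thus at least $e^{-3}H\eta\epsilon Q_g$ times the fraction of contexts in which it misses the best arm.

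*Number of mistakes.* Fix a context and the best arms of all other contexts. Let $\Pr_j$ be the law of the interaction when arm $j$ is best, and $\Pr_0$ the law when this context has no best arm. Let $n_j$ count the episodes whose policy selects arm $j$ in this context.

The context is reached with probability $P_g/S'$ under every policy. The chain rule gives
$$\mathrm{KL}({\Pr}_0\|{\Pr}_j)\le4\epsilon^2(P_g/S')\,\mathbb E_{\Pr_0}n_j.$$
Since $\sum_jn_j\le K$, the inequalities of Pinsker and Jensen yield
$$
\frac1N\sum_j\mathbb E_{\Pr_j}n_j\le\frac KN+K\sqrt{\frac{2\epsilon^2P_gK}{S'N}}\le0.7K.
$$
The average regret is therefore at least $0.3e^{-3}HK\eta\epsilon Q_g$. Finally, $S'N\gtrsim SA(H-m)$. ∎

## C Proof of Theorem 3

We use the identities
$$
\frac1{\phi_{-c}}=c+\frac1{\phi_c}=(\log\phi_c)',\qquad\Big(\frac1{\phi_c}\Big)'=-\frac1{\phi_c\phi_{-c}}. \tag{7}
$$
If $\lambda_0=\lambda_1$, then (3) gives $p(\mathcal U)=1$. For parts (a) and (b), we may therefore assume that $\lambda_0<\lambda_1$.

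**Part (a).** The function $g$ is positive and diverges at both endpoints, so it has an interior minimizer $x_*$. Let $q$ be conjugate to $p_*$, so that $(q-1)(\lambda_1-\lambda_0)=g(x_*)$. Define
$$
w(x)=\begin{cases}(q-1)\lambda_1-1/\phi_{\lambda_1}(x),&0<x\le x_*,\\[2pt](q-1)\lambda_0+1/\phi_{-\lambda_0}(1-x),&x_*\le x<1.\end{cases}
$$
The two expressions differ by $g(x)-g(x_*)$, so $w$ is continuously differentiable.

Put $R_c(w)=(w-qc)(w-(q-1)c)$. By (7), we have $w'=R_{\lambda_1}(w)>0$ on the left and $w'=R_{\lambda_0}(w)>0$ on the right. The difference $R_{\lambda_1}-R_{\lambda_0}$ is a decreasing affine function of $w$, and it vanishes at $w(x_*)$. Consequently,
$$w'=\max\{R_{\lambda_0}(w),R_{\lambda_1}(w)\}>0.$$

Take $c,c'\in[\lambda_0,\lambda_1]$ and consider the product $(w-qc)(w-(q-1)c')$. If both factors are positive, it is at most $R_{\lambda_0}(w)$. If both are negative, it is at most $R_{\lambda_1}(w)$. Otherwise it is nonpositive. Thus Lemma 8 applies.

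In any loop, $X_n=X_0$ on $\mathcal E$, so the lemma gives $\mathbb E[L_n^q;\mathcal E]\le1$. Hölder's inequality yields $\mathbb Q(\mathcal E)\le\mathbb P(\mathcal E)^{1/p_*}$, which proves (a).

**Part (b).** Consider a step with utility $\phi_c$ that moves from value $x$ to either $0$ or $y>x$. The probability and the tilted probability of $y$ are
$$\frac{\phi_c(x)}{\phi_c(y)}\qquad\text{and}\qquad\frac{\phi_{-c}(x)}{\phi_{-c}(y)}. \tag{8}$$

Start at $x=x_*$ and use $\phi_{\lambda_1}$ to move to $0$ or $x+\epsilon$. From $x+\epsilon$, use $\phi_{\lambda_0}$ to move to $1$ or $x$. Let $\mathcal E$ be the return to $x$. This tree is a limit of loops, obtained by moving the payoffs $0$ and $1$ slightly inward. By (8) and its reflection,
$$\mathbb P(\mathcal E)=\frac{\phi_{\lambda_1}(x)}{\phi_{\lambda_1}(x+\epsilon)}\cdot\frac{\phi_{-\lambda_0}(1-x-\epsilon)}{\phi_{-\lambda_0}(1-x)},$$
and $\mathbb Q(\mathcal E)$ is the same expression with the signs of the subscripts reversed. As $\epsilon\to0$, (7) gives
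$$-\log\mathbb P(\mathcal E)\sim\epsilon\,(g(x)+\lambda_1-\lambda_0),\qquad-\log\mathbb Q(\mathcal E)\sim\epsilon\,g(x).$$
The ratio tends to $p_*$.

For a single $u\in\mathcal U$, take $t,t'>0$ with $t+t'<1$, and start at a value in $(t,1-t')$. Move by $-t$ with probability $\epsilon/|u(-t)|$, move by $t'$ with probability $\epsilon/u(t')$, and otherwise stay. Let $\mathcal E$ be the event of staying. Letting $\epsilon\to0$ gives
$$
p(\mathcal U)\ge\frac{1/|u(-t)|+1/u(t')}{u'(-t)/|u(-t)|+u'(t')/u(t')}. \tag{9}
$$
For the piecewise exponential utility in (b), the right side tends to $p_*$ as $(t,t')\to(x_*,1-x_*)$.

**Part (c).** One direction follows from (3). For the other, suppose that $p(\mathcal U)=1$. Then every loop has $\mathbb Q(\mathcal E)\le\mathbb P(\mathcal E)$.

Fix $u\in\mathcal U$ and put $\vartheta(t)=(u'(t)-1)/u(t)$, which is bounded by $\Lambda$ in absolute value. By (9), $\vartheta(t')\ge\vartheta(-t)$ whenever $t,t'>0$ and $t+t'<1$. Let $c=\limsup_{t\downarrow0}\vartheta(-t)$. Then $u'\ge1+cu$ on $(0,1)$, which implies $u\ge\phi_c$ there.

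A move by $t$ can be made with arbitrarily small probability and balanced by an arbitrarily small opposite move. Its tilt factor then tends to $u'(t)$. Hence $\prod_iu'(t_i)\le1$ for every closed walk in $(0,1)$ with increments $t_i$.

Choose $\epsilon_j\downarrow0$ with $\vartheta(-\epsilon_j)\to c$, so that $u'(-\epsilon_j)=1-(c+o(1))\epsilon_j$. Move up by $t\in(0,1)$, and return by steps of size $\epsilon_j$ and at most one smaller step. In the limit we get $u'(t)e^{-ct}\le1$. Thus $u\le\phi_c$, and so $u=\phi_c$ on $[0,1]$.

By reflection, $u=\phi_{c'}$ on $[-1,0]$ for some $c'$. The definition of $c$ forces $c'=c$. So every member of $\mathcal U$ is exponential or linear. Part (b), applied to a subfamily of size two, rules out two different members. ∎

**Values in the table.** By reflection, we may take $\beta>0$.

- If $0<\lambda_0<\lambda_1$, then $g\ge\lambda_0$, and $g(1/2)/\lambda_0\to1$ as $\lambda_0\to\infty$.
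- If $\lambda_0=0$, then $\min g\to1$ as $\lambda_1\to\infty$.
- If $\lambda_1=-\lambda_0=\Lambda$, then $g$ is symmetric, and it is convex by (7). Hence $p_*=1+\Lambda\phi_\Lambda(1/2)=e^{\Lambda/2}$.

### C.1 Auxiliary lemma

**Lemma 8.** Let $q>1$, and let $w\in C^1(0,1)$ satisfy
$$w'\ge(w-qc)(w-(q-1)c')\qquad\text{for all }c,c'\in[\lambda_0,\lambda_1].$$
Put $f(x)=\exp(-\int_{1/2}^xw)$. Then $L_i^qf(X_i)$ is a supermartingale in every tree with payoffs in $(0,1)$.

*Proof.* Fix a node with value $x$ and utility $u$, and write $\lambda(t)=u''(t)/u'(t)$. For $x+t\in(0,1)$, define
$$y(t)=u'(t)^{q-1}\frac{f(x+t)}{f(x)},\qquad G_c(t)=\big(qc-w(x+t)\big)y(t).$$
For each fixed $c\in[\lambda_0,\lambda_1]$, we have almost everywhere
$$G_c'=y\big[-w'+(qc-w)((q-1)\lambda-w)\big]\le0,$$
where $w$ and $w'$ are evaluated at $x+t$. Thus every $G_c$ is nonincreasing.

Now consider the locally Lipschitz function
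$$\Phi(t)=qu'(t)-(q-1)-w(x)u(t)-u'(t)^q\frac{f(x+t)}{f(x)}.$$
We have $\Phi(0)=0$ and, almost everywhere,
$$\Phi'(t)=u'(t)\big[G_c(0)-G_c(t)\big]\Big|_{c=\lambda(t)}.$$
This is nonnegative for $t>0$ and nonpositive for $t<0$, so $\Phi\ge0$.

Take the expectation of $\Phi(\Delta)$. With $m=\mathbb Eu'(\Delta)$ and $\mathbb Eu(\Delta)=0$, we obtain
$$\mathbb E\big[u'(\Delta)^qf(x+\Delta)\big]\le\big(qm-(q-1)\big)f(x)\le m^qf(x).$$
Dividing by $m^q$ proves the lemma. ∎

## D Proof of Theorem 4

In this appendix, constants depend only on $\beta_0$ and $\beta_1$. Put $\gamma=\sigma-2\tau>0$.

**Upper bound.** Run Algorithm 1 with $\delta=1/K$. The failure event contributes at most $H$ to the expected regret.

If $\tau=0$, the bound by the first term of $F$ follows from $\mathrm{Regret}(K)\le HK$. If $\tau>0$, the parameters have the same sign and Theorem 3 gives $p(\mathcal U)\le\sigma/\tau$. We then apply Theorem 1 with $p=\sigma/\tau$, noting that $B\le e^{CH}$.

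For the second term, consider an episode tree. At depth $i$, let $t=H\Delta_i$. Then $|t|\le H-i$ and $\ell_i=e^{\beta t}$ for some $\beta\in[\beta_0,\beta_1]$. Put
$$b_1=\min\{\beta_1,2\beta_1\},\qquad b_0=\max\{\beta_0,2\beta_0\},\qquad b=(b_0+b_1)/2,$$
so that $b_1-b_0=\gamma$. The quantity $\min\{\beta t,2\beta t\}$ is at most $b_1t$ for $t\ge0$, and at most $b_0t$ for $t\le0$. Therefore
$$\ell_i^2\le(1+\ell_i)\min\{\ell_i,\ell_i^2\}\le(1+\ell_i)\,e^{bH\Delta_i+\gamma(H-i)/2}.$$
Multiply these inequalities over $i$. The increments telescope and $\mathbb E_i(1+\ell_i)=2$, so
$$\mathbb EL_H^2\le2^He^{|b|H}e^{\gamma H(H+1)/4}.$$
Doob's inequality and Lemma 5 give $I_2\le e^{\gamma H^2/8+CH}$. Equation (5) with $p=2$ gives the second term.

**Lower bound.** We construct an amplifier with four states: a running state with reward zero, an absorbing low state with reward zero, an absorbing high state with reward one, and the gate.

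Take an integer $0\le n\le(H-8)/2$, and put $m=2n$ and $y_i=H-2i-1$. The gate pays $1/(H-m)$ per step, so its value is $1$. For $i\in[n]$, we choose the transition probabilities of the running state as follows.

- At step $2i-1$ it has value $1$ and parameter $\beta_1$. It either moves to the low state or continues with value $y_i$.
- At step $2i$ it has value $y_i$ and parameter $\beta_0$. It either moves to the high state, whose value is $y_i+1$, or continues with value $1$.

Continuing at step $m$ means entering the gate. By (8), rescaled to these units,
$$
P_g=\prod_{i\le n}\frac{\phi_{\beta_1}(1)}{\phi_{\beta_1}(y_i)}\cdot\frac{\phi_{-\beta_0}(1)}{\phi_{-\beta_0}(y_i)},\qquad
Q_g=\prod_{i\le n}\frac{\phi_{-\beta_1}(1)}{\phi_{-\beta_1}(y_i)}\cdot\frac{\phi_{\beta_0}(1)}{\phi_{\beta_0}(y_i)}.
$$
For $y\ge1$, we have
$$\frac1y\,e^{-c^+(y-1)}\le\frac{\phi_c(1)}{\phi_c(y)}\le e^{-c^+(y-1)}.$$
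For $c\le0$ this follows from monotonicity and concavity. For $c>0$ it then follows from $\phi_c(t)=e^{ct}\phi_{-c}(t)$. With $T_n=\sum_{i\le n}(y_i-1)=n(H-3-n)$, we obtain
$$P_g\le e^{-\sigma T_n},\qquad Q_g\ge H^{-H}e^{-\tau T_n}.$$

Lemma 7 applies with $\zeta=1/2$ and $\eta\ge1/(CH^2)$. It gives
$$\mathfrak R\ge H^{-CH}Ke^{-\tau T_n}\min\Big\{1,\ e^{\sigma T_n/2}\sqrt{SA/K}\Big\}.$$
As $n$ varies, $T_n$ increases from $0$ to $H^2/4-O(H)$ in increments of at most $H$. Choose $n$ so that $T_n$ is within $O(H)$ of
$$\min\big\{\sigma^{-1}\log(K/(SA)),\ H^2/4\big\}.$$
If the first entry is the smaller one, the lower bound becomes $H^{-CH}K(SA/K)^{\tau/\sigma}$. Otherwise it becomes $H^{-CH}e^{\gamma H^2/8}\sqrt{SAK}$. In both cases $\mathfrak R\ge H^{-CH}F$. ∎
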